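# Exact search of coloured Gaussian forest models for paired data

Claude

*Autonomous unpublished manuscript*

## Abstract

Coloured Gaussian graphical models for paired data describe two dependent networks together with their symmetries. The procedures used to select them do not guarantee a model of best score. We prove an analogue of the Chow–Liu theorem for this setting. Consider all forests, with edges within and across the two groups, any pattern of edge symmetries and no vertex symmetries. For every data set without perfect correlations, the penalized likelihood can be maximized over this family in polynomial time, to any prescribed accuracy. The problem is equivalent to weighted graphic matroid parity, and the algorithm extends to forests of prescribed complete blocks of bounded size. Maximizing the BIC score becomes NP-hard if vertex symmetries, a third group or arbitrary cycles are allowed. Finally, under signal conditions that require only one edge of each symmetric pair to stand out from its competitors, exact search recovers a true forest from a number of observations logarithmic in the dimension. Under the same conditions, colouring the Chow–Liu tree can fail at any given sample size.

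**Keywords:** Chow–Liu algorithm, computational complexity, matroid parity, model search, paired data, RCON model.

## 1. Introduction

A Gaussian graphical model (GGM) encodes conditional independences as zeros of the concentration matrix, and a coloured GGM adds equalities between entries of that matrix (Højsgaard and Lauritzen, 2008). Roverato and Nguyen (2022) singled out the coloured models that suit paired data, called PD-RCON models. Here every variable has a twin, as a brain region does in the opposite hemisphere, and a parameter may be equated only with its twin. Selecting a model means deciding at once which edges are present and which parameters are symmetric.

**Example 1 (Frets' Heads)** *We borrow the running example of Roverato and Nguyen (2022). Two head measurements are taken on a first son, $H$ and $B$, and on a second son, $H'$ and $B'$. Equality of the concentrations of $(H,B)$ and $(H',B')$ is an edge symmetry. Equality of the diagonal concentrations of $H$ and $H'$ is a vertex symmetry.*

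Following Gehrmann (2011), Roverato and Nguyen (2022) studied the lattice of these models in order to search it. They found it to be non-distributive, and left its efficient exploration as the main open problem. Roverato and Nguyen (2024) accelerated stepwise search by means of a different, distributive, order. Ranciati et al. (2021) and Ranciati and Roverato (2024) used convex penalties, and Chojecki et al. (2026) made the Bayesian score of individual models explicit for a wide class of colourings. None of these works guarantees a model of best score short of exhaustive enumeration.

For uncoloured models the classical guarantee of this kind is that of Chow and Liu (1968): the best tree is a maximum weight spanning tree. The same holds for forests under AIC or BIC (Edwards et al., 2010). Symmetries defeat this greedy method, because the value of an edge then depends on the presence of its twin. For forests in several independent groups, Zhu et al. (2017) reward shared edges and compute a local optimum. Choosing spanning trees in two separate copies of a graph, with a reward or a constraint on their overlap, is known to be tractable (Hradovich et al., 2017; Iwamasa and Takazawa, 2022). With paired data, however, a single forest runs through both groups, and the equalities change the likelihood itself.

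In this paper we solve the paired problem for forests with edge symmetries. We show that the score is a sum over colour classes, and that maximizing it is equivalent to weighted graphic matroid parity. The algorithm of Iwata and Kobayashi (2022) then gives a global optimum in polynomial time (Theorem 4). To our knowledge, this is the first such result for the joint selection of a graph and its colouring.

Section 5 shows that dropping any one of the three restrictions makes the problem NP-hard. It also shows that, for forests, non-distributivity is not the obstacle. Edge symmetries cause non-distributivity and are tractable, whereas vertex symmetries form a Boolean lattice and are not. Section 6 shows that exact search has a statistical benefit, since it lets one group resolve what is ambiguous in the other.

## 2. Background

### 2.1 Coloured graphical models for paired data

Let $V=L\cup R$ index $p=2q\ge4$ variables, with $L=\{1,\dots,q\}$ and $R=\{1',\dots,q'\}$. We write $v'$ for the twin of a vertex $v$, so that $v''=v$, and extend this notation to edges and sets.

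A *coloured graph for paired data* (PD-CG) is a graph on $V$ whose vertices and edges are partitioned into colour classes. Each class is either *atomic*, with one element, or *twin-pairing*, with two distinct twin elements. The associated PD-RCON model consists of the centred Gaussian distributions whose concentration matrix $\Theta$ vanishes on the missing edges and is constant on each class. We identify a PD-CG $\mathcal G$ with its model. We write $d(\mathcal G)$ for its number of classes and $\mathcal P$ for the family of all PD-CGs.

### 2.2 Scores and uncoloured forests

Let $S=n^{-1}\sum_{k=1}^n y_ky_k^\top$ be the sample covariance matrix, and put $f_S(\Theta)=\log\det\Theta-\operatorname{tr}(S\Theta)$. For a penalty $\lambda>0$, the *score* of a model is

$$\operatorname{sc}(\mathcal G)=n\max_{\Theta\in\mathcal G}f_S(\Theta)-\lambda\, d(\mathcal G).\tag{1}$$

The choices $\lambda=2$ and $\lambda=\log n$ give AIC and BIC, with larger values preferred. If $S$ is positive definite, the loss of fit at $\Theta$ is

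$$\operatorname{dev}(S,\Theta)=f_S(S^{-1})-f_S(\Theta)=\sum_j\varphi(x_j),\qquad \varphi(x)=x-1-\log x,\tag{2}$$

where the $x_j$ are the eigenvalues of $S\Theta$.

Write $S_A$ for a principal submatrix, $r_e$ for the correlation on an edge $e$, and $I_e(S)=-\log(1-r_e^2)$. For an uncoloured forest with edge set $E$ and all $|r_e|<1$,

$$\max f_S=-p-\sum_v\log s_{vv}+\sum_{e\in E}I_e(S).\tag{3}$$

The maximizer has entries

$$\hat\theta_{uv}=(S_e^{-1})_{uv}\ \text{ for } e=(u,v)\in E,\qquad \hat\theta_{vv}=\sum_{e\ni v}(S_e^{-1})_{vv}-\frac{\deg v-1}{s_{vv}},\tag{4}$$

and its inverse agrees with $S$ on the diagonal and on $E$ (Lauritzen, 1996, Chapter 5).

### 2.3 Matroid parity

Consider a matrix over the field with two elements, with $r$ linearly independent rows and $N$ columns, where $r$ and $N$ are even. Its columns are partitioned into pairs, called *lines*, each with a real weight. A *parity base* is a union of lines that forms a basis of the column space. Lovász (1980) solved the existence problem. We use the following theorem of Iwata and Kobayashi (2022).

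> If a parity base exists, one of maximum weight can be found deterministically with $O(N^3r)$ operations.

Operations include additions and comparisons of weights. In the *weighted graphic matroid parity* problem, the edges of a multigraph come in weighted pairs, and one seeks a heaviest set of pairs whose union is a forest.

## 3. Forest models for paired data

A *block system* is a partition $\mathcal B$ of $V$ such that the twin of every block is a block. A *link* is an unordered pair of distinct blocks. An edge lies *over* the link formed by the blocks of its two ends.

**Definition 1** *A PD-CG is a* paired forest *over $\mathcal B$ if*

*(F1) every block is complete, and all vertices and all edges inside blocks are atomic;*

*(F2) the links over which some edge lies form a forest on $\mathcal B$.*

*We denote this family by $\mathcal F(\mathcal B)$, and by $\mathcal F$ when all blocks are single vertices.*

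Thus $\mathcal F$ consists of all PD-CGs that are forests and have no vertex symmetries. It has more than $p^{p-2}$ members. Larger blocks allow cycles. For instance, one may take $\{i,i'\}$ as a block for any pairs of twins known to interact directly.

**Example 2 (Frets' Heads continued)** *The path $B-H-H'-B'$, with $(H,B)$ and $(H',B')$ in one class, belongs to $\mathcal F$. Adding $(B,B')$ gives a chordless four-cycle, which is a paired forest over the blocks $\{H,H'\}$ and $\{B,B'\}$.*

Throughout Sections 3 and 4 we assume that

$$S_{A\cup B}\ \text{is positive definite for all }A,B\in\mathcal B.\tag{5}$$

If the blocks have size at most $b$, this holds almost surely once $n\ge2b$, whatever the value of $p$. For a link $l=\{A,B\}$ and a matrix $K\in\mathbb R^{A\times B}$, set

$$g_l(K)=\sum_j\psi(y_j)-2\operatorname{tr}(S_{BA}K),\qquad \psi(y)=\log\frac{1+\sqrt{1+4y^2}}2+1-\sqrt{1+4y^2},$$

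where the $y_j$ are the singular values of $S_A^{1/2}KS_B^{1/2}$. The value is unchanged if $A$ and $B$ are exchanged and $K$ is transposed.

The next result separates the likelihood over links before the edge parameters are fitted, so that equalities between them can be imposed afterwards.

**Proposition 2** *Let $T$ be a forest on $\mathcal B$, and fix a matrix $K_l$ for every $l\in T$. Among positive definite matrices with off-diagonal blocks $K_l$ on $T$ and zero on the other links, the maximum of $f_S$ is*

$$-p-\sum_{A\in\mathcal B}\log\det S_A+\sum_{l\in T}g_l(K_l).$$

**Proof** We use induction on the number of links. The case with no links is immediate.

Let $A$ be a leaf of $T$ with neighbour $B$, and put $K=\Theta_{AB}$ and $X=\Theta_A$. The Schur complement $\tilde\Theta$ of $X$ is obtained from $\Theta_{V\setminus A}$ by subtracting $K^\top X^{-1}K$ from the diagonal block of $B$. Since that block is unrestricted, $X$ and $\tilde\Theta$ vary independently. Both are positive definite, and $\tilde\Theta$ has the prescribed off-diagonal blocks. Moreover,

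$$f_S(\Theta)=f_{S_{V\setminus A}}(\tilde\Theta)-2\operatorname{tr}(S_{BA}K)+\big[\log\det X-\operatorname{tr}(S_AX)-\operatorname{tr}(S_BK^\top X^{-1}K)\big].$$

With $Z=S_A^{1/2}XS_A^{1/2}$ and $Y=S_A^{1/2}KS_B^{1/2}$, the bracket equals

$$-\log\det S_A+\log\det Z-\operatorname{tr}Z-\operatorname{tr}(Z^{-1}YY^\top).$$

This is concave in $Z$, and it is stationary when $Z^2-Z=YY^\top$, that is, at $Z=\{I+(I+4YY^\top)^{1/2}\}/2$. Its value there is $-\log\det S_A-|A|+\sum_j\psi(y_j)$. The induction hypothesis, applied to $\tilde\Theta$, completes the proof. ■

Taking a single link shows that $g_l$ is, up to a constant, a partial maximum of $f_{S_{A\cup B}}$. Hence it is concave, and by (5) it has compact superlevel sets.

A *piece* is a non-empty set $P$ of disjoint atomic or twin-pairing classes of edges between blocks, of one of two kinds:

- all its edges lie over one link; or
- its edges lie over two twin links, and it contains a twin-pairing class.

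These one or two links form the *support* of $P$. Its *weight* is

$$w(P)=n\max\sum_{l\in\operatorname{supp}P}g_l(K_l)-\lambda|P|,$$

where the entries of the $K_l$ are constant on the classes of $P$ and zero elsewhere.

The classes between blocks of a paired forest split uniquely into pieces with disjoint supports. Conversely, any pieces whose supports are disjoint and together form a forest define a paired forest. No constraint involves two different pieces, so Proposition 2 gives

$$\operatorname{sc}(\mathcal G)=\operatorname{sc}(\mathcal G_0)+\sum_{P\text{ piece of }\mathcal G}w(P),\tag{6}$$

where $\mathcal G_0$ is the paired forest with no edges between blocks.

In $\mathcal F$ the pieces are the single edge classes, and

$$w(\{e\})=nI_e(S)-\lambda,\qquad w(\{e,e'\})=n\{I_e(S)+I_{e'}(S)-D_e(S)\}-\lambda.\tag{7}$$

Here $D_e(S)$ is the minimum of $\operatorname{dev}(S_e,\Theta_1)+\operatorname{dev}(S_{e'},\Theta_2)$ over positive definite $2\times2$ matrices with equal off-diagonal entries. Computing it amounts to maximizing $g_e+g_{e'}$, a concave function of one variable.

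**Example 3 (Frets' Heads continued)** *Take $n=25$, $\lambda=\log25$, unit variances and the following artificial correlations.*

| Edge | $HH'$ | $BB'$ | $HB'$ | $HB$ | $H'B'$ | $BH'$ |
|---|---|---|---|---|---|---|
| Correlation | 0.54 | 0.52 | 0.52 | 0.50 | 0.50 | 0.30 |
| Atomic weight | 5.40 | 4.66 | 4.66 | 3.97 | 3.97 | −0.86 |

*The class $\{HB,H'B'\}$ has weight $11.2$, and the class $\{HB',BH'\}$ has weight below $7.1$. The Chow–Liu tree consists of the first three edges and has weight $14.7$. No exchange of one edge improves it, even with recolouring. The optimum is the path of Example 2, with weight $16.6$.*

## 4. Exact search of forest models for paired data

By (6), we must pack supports of size at most two into a forest. We first solve this combinatorial problem.

**Lemma 3** *Consider a multigraph with at most $m$ vertices and $O(m^2)$ weighted items, each consisting of one or two edges. Call a set of items feasible if its edges, counted with multiplicity, contain no cycle. A feasible set of maximum weight can be found with $O(m^7)$ operations.*

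**Proof** Let $T_0$ be a spanning forest of maximum weight for the one-edge items. Suppose that a feasible set uses a one-edge item $l\notin T_0$. After $l$ is removed, its ends lie in different components. Some item on the path of $T_0$ between these ends therefore joins two components, and it weighs at least as much as $l$. It can replace $l$. We may thus discard the one-edge items outside $T_0$, which leaves fewer than $m$ of them.

Form a matrix over the field with two elements, with $2m$ rows. Assign one row to each vertex and one private row to each remaining one-edge item. Represent an edge by the sum of the unit vectors of its ends. The lines are:

- for a two-edge item, the vectors of its two edges;
- for a one-edge item, the vector of its edge and its private unit vector;
- for every two distinct rows, their unit vectors, with weight zero.

Lines of the first two kinds carry the weight of their item. A set of items is feasible exactly when its columns are linearly independent. An independent set of even size extends to a basis by an even number of unit vectors, which can be grouped into lines of the third kind.

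Hence the feasible sets are precisely the sets of items occurring in parity bases, and the weights agree. The matrix has full row rank and $O(m^2)$ columns, so the theorem of Section 2.3 applies. ■

We can now state the main result.

**Theorem 4** *Let $\mathcal B$ have $m$ blocks of size at most $b$, and assume (5).*

*(i) A model of maximum score in $\mathcal F(\mathcal B)$ is obtained from the weights of at most $5^{b^2}m^2$ pieces with $O(5^{b^2}m^2+m^7)$ further operations. For $\mathcal F$, this means $O(p^2)$ concave problems in one variable and $O(p^7)$ operations.*

*(ii) Let $b$ be fixed, $S$ rational, and $\lambda$ rational or equal to $\log n$. A model whose score is within $\varepsilon$ of the maximum is found in time polynomial in the length of the input and in $\log(1/\varepsilon)$.*

**Proof** Two distinct twin edges have five joint states: both absent, only the first present, only the second present, one twin-pairing class, or two atomic classes. At most $b^2$ edges lie over a link. There are therefore at most $5^{b^2}$ pieces over a link and its twin.

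For each possible support keep a piece of largest weight, and regard the support as an item on the vertex set $\mathcal B$. A repeated link forms a cycle, so feasible sets have disjoint supports. By (6), a heaviest feasible set gives a model of maximum score. Lemma 3 proves (i).

A model has fewer than $m$ pieces, so for (ii) it suffices to compute each weight within $\varepsilon/(2m)$. By Proposition 2, computing $w(P)$ amounts to maximizing $\sum_l f_{S_l}(\Theta_l)$ over a cone. There is one matrix $\Theta_l$ for each link $l=\{A,B\}$ of the support, and $S_l=S_{A\cup B}$.

At the maximum the derivative with respect to a common scale factor vanishes, whence $\sum_l\operatorname{tr}(S_l\Theta_l)\le4b$. The entries of the maximizing $K_l$ are thus bounded by $4b$ divided by the least eigenvalue of $S_l$. We are left with an explicit concave function of at most $2b^2$ variables on a known box. Its maximum can be computed to the required accuracy in polynomial time by the ellipsoid method (Grötschel et al., 1988, Section 4.3). ■

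For $\mathcal F$, an edge $e$ can be discarded in advance if $nI_h(S)>nI_e(S)+\lambda$ for every edge $h$ on the path joining its ends in the Chow–Liu tree. Indeed, making $e$ atomic costs at most $\lambda$, and replacing it by a suitable $h$ then gains more than $\lambda$.

The algorithm also gives all models within any chosen margin of the optimum, as is needed for Occam's window (Madigan and Raftery, 1994).

**Corollary 5** *For fixed $b$, under (5) and given the weights, the models of $\mathcal F(\mathcal B)$ can be listed in order of decreasing score with polynomially many operations per model.*

**Proof** We use the partitioning method of Lawler (1972). Number the sets $\{l,l'\}$ of twin links, and describe a model by the sequence of its states over these sets. The best model with a prescribed initial segment of states is found by contracting the links used by that segment and applying Lemma 3 to the later sets. If those links contain a cycle, there is no such model.

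Keep the unlisted models partitioned into families of this form, and store the best member of each in a priority queue. After a model is listed, split the rest of its family according to the first position that differs from it and the state at that position. This creates at most $5^{b^2}m^2$ new families of the same form. ■

The use of matroid parity cannot be avoided.

**Proposition 6** *Weighted graphic matroid parity with integer weights reduces in polynomial time to finding a model whose score is within $1/2$ of the maximum over $\mathcal F$.*

**Proof** Let a multigraph on $W$ have pairs of edges $(e_k,h_k)$ with weights $\omega_k$, for $k=1,\dots,N$. We may assume that the weights are positive. Put $L=W\cup\{u_k,v_k:k\le N\}$.

Join $u_k$ and $v_k$ to the two ends of $e_k$, one each. Likewise join $u_k'$ and $v_k'$ to the two ends of $h_k$ in $W$. Call these edges *strong*; they form a forest. Call $(u_k,v_k)$ and its twin *weak*.

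Take $\lambda=1+\max_k\omega_k$, $n=2\lambda p^2$ and unit variances. Strong edges have correlation $1/p$. The $k$th pair of weak edges has a rational correlation $r_k$ with

$$\big|-2n\log(1-r_k^2)-\lambda-\omega_k\big|<1/(2N).$$

All other correlations vanish. Then $|r_k|<1/p$, so $S$ is positive definite by diagonal dominance.

By (7), a strong atomic class weighs at least $\lambda$. The $k$th weak twin-pairing class weighs less than $\lambda$, and its weight is within $1/(2N)$ of $\omega_k$. A class pairing a strong edge with its uncorrelated twin weighs no more than the strong edge alone. All other classes have negative weight.

Any model can therefore be changed, without lowering its score, to use only strong atomic and weak twin-pairing classes. Each missing strong edge can then be added, after deleting at most one weak class, and this raises the score. Contracting the strong edges turns the weak pairs into the pairs $(e_k,h_k)$. The total rounding error is below $1/2$, so a model within $1/2$ of the maximum gives an optimal set of pairs. ■

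## 5. Limits of exact search

We now drop the restrictions of Theorem 4 one at a time. In all three reductions the score is BIC, $S$ is rational and positive definite, and $n$ is polynomial in $p$.

The five states of a pair of twin edges form a diamond, the configuration that makes $\mathcal P$ non-distributive. The models without edge symmetries, on the other hand, form a Boolean lattice. The next theorem shows that forest search is already hard inside this Boolean lattice.

**Theorem 7** *Let $\mathcal F^+$ be the family of all PD-CGs that are forests, with vertex symmetries allowed.*

*(i) Under (5), the optimum of $\mathcal F$ has a score within $q\lambda$ of the maximum over $\mathcal F^+$.*

*(ii) There is a constant $c>0$ such that, for $\lambda=\log n$, finding a model within $cq\lambda$ of the maximum over $\mathcal F^+$ is NP-hard. This remains true if edge symmetries are excluded.*

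**Proof** Making all vertices atomic enlarges a model and adds at most $q$ classes. This proves (i).

For (ii), let $\Gamma$ be a connected cubic graph on $L$, with adjacency matrix $A_\Gamma$. Set

$$S_L=I+\tfrac14A_\Gamma,\qquad S_R=\tfrac{15}{16}I,\qquad S_{LR}=0,\qquad n=(7500q)^2.$$

Then $n\ge7500q\lambda$, because $\log n\le\sqrt n$. By (3), the largest value $f^*$ of $f_S$ over uncoloured forests is attained exactly when the edges in $\Gamma$ form a spanning tree $T$ of $\Gamma$. Every other forest loses at least $\log(16/15)$. For a forest that attains $f^*$, (4) gives

$$\hat\theta_{ii}=1+\frac{\deg_Ti}{15},\qquad \hat\theta_{i'i'}=\frac{16}{15}.$$

Thus the symmetry of $i$ and $i'$ holds at $\hat\Theta$ exactly when $i$ is a leaf of $T$.

Suppose that $\Theta$ is adapted to such a forest and that $\theta_{ii}=\theta_{i'i'}$ for a vertex $i$ that is not a leaf of $T$. The ratios $\theta_{ii}/\hat\theta_{ii}$ and $\theta_{i'i'}/\hat\theta_{i'i'}$ differ by a factor of at least $17/16$. Both lie between the extreme eigenvalues of $\hat\Theta^{-1}\Theta$, so some eigenvalue $x$ has $|\log x|>0.03$. Since $\hat\Theta^{-1}$ agrees with $S$ on the forest,

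$$f^*-f_S(\Theta)=\operatorname{dev}(\hat\Theta^{-1},\Theta)\ge\varphi(e^{-0.03})>1/2500.$$

Call a model *good* if its edges in $\Gamma$ form a spanning tree $T$ and its vertex symmetries occur only at leaves of $T$. A model that is not good has score at most

$$nf^*-n/2500-q\lambda\le nf^*-4q\lambda.$$

In a good model the $q-1$ edges of $T$ lie in different classes, so its score is at most

$$nf^*-(3q-1)\lambda+\lambda\cdot\#\{\text{leaves of }T\}.$$

This bound is attained by $T$ itself, with a vertex symmetry at every leaf and no edge symmetry.

For $c\le1$, a model within $cq\lambda$ of the optimum is therefore good, and its tree is within $cq$ of the maximum number of leaves. That maximum is at least $q/4$ (Kleitman and West, 1991), so it is approximated within a factor $1-4c$. For small $c$ this is NP-hard, because maximizing the number of leaves of a spanning tree is APX-hard on cubic graphs (Bonsma, 2012). ■

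For three groups, take $V=\{1,\dots,q\}\times\mathbb Z_3$, and require every edge class to lie within one orbit of the cyclic shift of the groups.

**Theorem 8** *For three groups, finding a forest of maximum BIC score with atomic vertices is NP-hard, even if all sample correlations across groups vanish.*

**Proof** We reduce from three-dimensional matching (Karp, 1972). We are given disjoint sets $X_0,X_1,X_2$ of size $k$, and $N$ triples that each contain one element of every set and together cover all elements. The question is whether $k$ of the triples cover all elements.

In each group, label the $q=1+N+3k$ variables by a root $o$, the triples and the elements. Put $\rho=1/(2q)$, $n=(12q^3)^2$, and take unit variances. In group $g$, every triple $t$ has a *weak* edge to $o$, with correlation $\rho$. It also has a *strong* edge to its element in $X_g$, with correlation $2\rho$. All other correlations vanish, and $S$ is positive definite by diagonal dominance.

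Let $I_{\rm w}$ and $I_{\rm s}$ be the values of $I_e(S)$ on weak and strong edges, so that $I_{\rm s}\ge2I_{\rm w}\ge2\rho^2$. For a forest with $a$ strong and $a'$ weak edges, the sum of the $I_e$ in (3) is

$$a(I_{\rm s}-I_{\rm w})+(a+a')I_{\rm w},\qquad\text{with } a\le3N,\quad a+a'\le3N+3k.$$

Unless both bounds are attained, the loss in $nf_S$ is at least $n\rho^2\ge3q\lambda$. This exceeds the penalty for all the edges of any forest, so an optimal model attains both bounds. It contains all strong edges, and its weak edges in group $g$ select a set $T_g$ of $k$ triples covering $X_g$.

No two strong edges lie in one orbit, and two weak edges lie in one orbit only if they come from the same triple. Such a model therefore has at least $3N+|T_0\cup T_1\cup T_2|$ edge classes. By (4), all weak edges have the same fitted concentration, so this number is attained with no loss of fit. Hence an optimum has $3N+k$ edge classes exactly when a matching exists. ■

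Finally, allowing arbitrary cycles brings in subset selection for regression, a classical hard problem (see Natarajan, 1995).

**Proposition 9** *Finding a model of maximum BIC score in $\mathcal P$ is NP-hard, whether or not vertex symmetries are allowed.*

**Proof** We reduce from the computation of the independence number of a graph $\Gamma$ on a set $U$ of $k$ vertices, with $k$ large. Let $M$ have zero diagonal, entry $1$ on the edges of $\Gamma$, and entry $k^{-3}$ elsewhere. Put $L=U\cup\{o\}$, $t=k^{-5}$, $n=k^{20}$ and

$$S_U=I+tM,\qquad s_{oo}=1,\qquad s_{ou}=\delta\ \ (u\in U),\qquad S_R=2I,\qquad S_{LR}=0,$$

where $\delta$ is rational and $n\delta^2/\lambda=1+t+O(t^2)$. Within $U$, the off-diagonal entries of $S^{-1}$ are $-tM_{uv}+O(k^{-9})$, so they have modulus at least $k^{-8}/2$.

Comparison with the saturated model shows that the fitted matrix of an optimal model satisfies $\operatorname{dev}(S,\Theta)\le\lambda p^2/n$. By (2), $\|\Theta-S^{-1}\|=o(k^{-8})$. Hence $U$ is complete and all vertices are atomic.

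Let $J\subseteq U$ be the set of neighbours of $o$ in $U$, and let $e(J)$ be the number of edges of $\Gamma$ inside $J$. Edges within $L$ lie in different classes, and $\det\Theta\le\det\Theta_L\det\Theta_R$. Up to a constant, the score is therefore at most

$$-n\log\big(1-\delta^2\mathbf 1^\top S_J^{-1}\mathbf 1\big)-\lambda|J|=\lambda t\{|J|-2e(J)+o(1)\},$$

uniformly in $J$. Here we used $\mathbf 1^\top S_J^{-1}\mathbf 1=|J|-2t\,e(J)+o(t)$. For every $J$, the bound is attained by the corresponding uncoloured model with $R$ isolated. An optimal $J$ thus maximizes $|J|-2e(J)$, and this maximum is the independence number of $\Gamma$. ■

## 6. Application to the recovery of a paired network

Suppose now that the observations are independent $N(0,\Sigma)$, and that $\Theta=\Sigma^{-1}$ lies in a model $\mathcal G^*\in\mathcal F$ with edge set $E^*$. The matrix $\Theta$ may also have vertex symmetries.

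A pair $h\notin E^*$ *competes* with $e\in E^*$ if its ends are joined by a path of $\mathcal G^*$ through $e$. Correlations multiply along paths, so $I_h(\Sigma)\le I_e(\Sigma)$. Fix $\kappa\in(0,1]$, and call $e$ *separated* if $I_e(\Sigma)-I_h(\Sigma)\ge\kappa$ for all its competitors. We assume that

(R1) $I_e(\Sigma)\ge\kappa$ for every $e\in E^*$;

(R2) every edge class of $\mathcal G^*$ contains at least one separated edge;

(R3) $D_e(\Sigma)\ge\kappa$ whenever $\{e\}$ is an atomic class of $\mathcal G^*$ and $e\ne e'$.

The Chow–Liu algorithm needs every edge to stand out from its competitors (see Tan et al., 2010). Condition (R2) asks this of only one edge in each symmetric pair. No bound on the condition number of $\Sigma$ is assumed.

**Lemma 10** *Suppose that $\varepsilon=15\sqrt{(\log p)/n}\le1/4$. With probability at least $1-1/p$, every set $A$ of at most four variables satisfies $(1-\varepsilon)\Sigma_A\preceq S_A\preceq(1+\varepsilon)\Sigma_A$ in the positive semidefinite order. On this event, for every positive definite $Q$,*

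$$\operatorname{dev}(S_A,\Sigma_A^{-1})\le|A|\varepsilon^2,\qquad \operatorname{dev}(S_A,Q)\ge\tfrac12\operatorname{dev}(\Sigma_A,Q)-|A|\varepsilon^2.$$

**Proof** The singular values of an $n\times4$ standard Gaussian matrix lie within $2+u$ of $\sqrt n$, except with probability at most $2e^{-u^2/2}$ (Davidson and Szarek, 2001). Taking $u^2=10\log p$ and a union bound gives the event.

The first inequality follows from $\varphi(t)\le(t-1)^2$ for $|t-1|\le1/4$. For the second, the ordered eigenvalues of $S_AQ$ are $t_jx_j$, where the $x_j$ are those of $\Sigma_AQ$ and $|t_j-1|\le\varepsilon$. For $|t-1|\le\varepsilon$, minimizing over $x$ gives

$$\varphi(tx)-\tfrac12\varphi(x)\ge\tfrac12\log\{1-(t-1)^2/t^2\}\ge-\varepsilon^2.\qquad■$$

**Theorem 11** *There is a universal constant $C$ with the following properties.*

*(i) If (R1)–(R3) hold and $C\log p\le\lambda\le n\kappa/5$, then with probability at least $1-1/p$ the model $\mathcal G^*$ is the unique maximizer of the score over $\mathcal F$.*

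*(ii) Suppose in addition that degrees are at most $\Delta\ge1$, that each $|\log(\theta_{ii}/\theta_{i'i'})|$ is either zero or at least $\nu\in(0,1]$, and that $n\ge C\Delta^2\nu^{-2}\log p$. Then, on the same event, the vertex symmetries are exactly the pairs with $|\log(\hat\theta_{ii}/\hat\theta_{i'i'})|<\nu/2$, where $\hat\Theta$ is given by (4) for the selected forest.*

**Proof** For $C$ large we have $\varepsilon\le1/4$ and $\lambda\ge16\eta$, where $\eta=8n\varepsilon^2$. We work on the event of Lemma 10 and write $a_e=nI_e(S)$. We claim that

(a) $a_e-a_h\ge\frac n2\{I_e(\Sigma)-I_h(\Sigma)\}-\eta$ if $h$ competes with $e$;

(b) $a_e\ge\frac n2I_e(\Sigma)-\eta$, and $a_h\le\eta$ if $h$ joins different components of $\mathcal G^*$;

(c) $nD_e(S)\ge\frac n2D_e(\Sigma)-\eta$, and $nD_e(S)\le\eta$ if $\{e,e'\}$ is a twin-pairing class of $\mathcal G^*$.

For (a), let $A$ be the set of ends of $e$ and $h$. The true marginal distribution on $A$ is Markov with respect to a path $T_1$ containing $e$, and $T_2=T_1-e+h$ is also a tree on $A$. By (3), $I_e-I_h$ is the least deviance over $T_2$ minus the least deviance over $T_1$, both for $S_A$ and for $\Sigma_A$. For $\Sigma_A$ the second term is zero. The two inequalities of Lemma 10 now give (a).

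Statement (b) follows in the same way, because $I_e$ is the least deviance over diagonal matrices. So does (c), since by (4) the off-diagonal entry of $\Sigma_e^{-1}$ equals $\theta_e$ for $e\in E^*$.

Let $\mathcal G\ne\mathcal G^*$ belong to $\mathcal F$ and have edge set $E$. Call the edges of $E^*\setminus E$ *lost*. Let $J$ be any set of edges of $E\setminus E^*$, each with both ends in one component of $\mathcal G^*$, and let $U$ be the set of lost edges on their paths. The set $(E\cap E^*)\cup J$ is a forest, and the ends of each of its edges are connected in $(E\cap E^*)\cup U$. Hence $|J|\le|U|$. By Hall's theorem, each such edge of $E\setminus E^*$ can be assigned a different lost edge with which it competes. We say that it *replaces* that edge.

Let $\mathcal O$ be the set of edge classes of $\mathcal G^*$ that are not classes of $\mathcal G$. Let $\mathcal N$ be the set of edge classes of $\mathcal G$ that are not classes of $\mathcal G^*$. By (6) and (7), the difference $\operatorname{sc}(\mathcal G^*)-\operatorname{sc}(\mathcal G)$ is $\lambda(|\mathcal N|-|\mathcal O|)$ plus the following terms:

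- $a_e-a_h$ for a lost edge $e$ replaced by $h$, and $a_e$ for a lost edge that is not replaced;
- $-a_h$ for an edge of $E$ joining different components of $\mathcal G^*$;
- $nD_e(S)$ for a twin-pairing class in $\mathcal N$, and $-nD_e(S)$ for one in $\mathcal O$.

There are at most $3(|\mathcal O|+|\mathcal N|)$ terms, and by (a)–(c) each is at least $-\eta$. Call a term *large* if it belongs to a lost edge that is separated or not replaced, or to a twin-pairing class in $\mathcal N$ containing an atomic edge of $\mathcal G^*$. By (a)–(c), (R1) and (R3), a large term is at least $n\kappa/2-\eta$.

We now examine the classes in $\mathcal O$. If $\{e\}\in\mathcal O$, then $e$ is separated by (R2). It is either lost or contained in a twin-pairing class of $\mathcal N$, and we charge $\{e\}$ to the corresponding large term.

Next let $\{e,e'\}\in\mathcal O$, with $e$ separated. If $e$ is lost, or $e'$ is lost and not replaced, we charge the class to that large term. Otherwise $\{e\}\in\mathcal N$. Let $h$ be $e'$ if $e'\in E$, and the replacement of $e'$ if not. If $h\notin E^*$ shares a class of $\mathcal G$ with an edge of $E^*$, that edge is atomic in $\mathcal G^*$, and we charge $\{e,e'\}$ to the large term of that class. In all remaining cases we credit $\{e,e'\}$ with the class $\{e\}$ and with half of the class of $h$. Both of these classes are in $\mathcal N$.

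Write $\mathcal O_1$ for the charged classes and $\mathcal O_2$ for the credited ones. A large term is charged at most once through each edge of its class, so there are at least $|\mathcal O_1|/2$ large terms. The edges $e$ and $h$ used in the credits are all distinct, and a class has at most two edges. No class of $\mathcal N$ is therefore credited more than once in total, and $|\mathcal N|\ge\frac32|\mathcal O_2|$. It follows that

$$\operatorname{sc}(\mathcal G^*)-\operatorname{sc}(\mathcal G)\ge\Big(\frac{n\kappa}4-\lambda-3\eta\Big)|\mathcal O_1|+\Big(\frac\lambda3-5\eta\Big)|\mathcal N|.$$

Both coefficients are positive, and $\mathcal O_1$ and $\mathcal N$ are not both empty. This proves (i).

For (ii), formula (4) expresses $\hat\theta_{vv}$ as a signed sum of at most $2\Delta$ terms of the form $(S_A^{-1})_{vv}$. Each has relative error at most $4\varepsilon/3$, and its population value is at most $\theta_{vv}$. For $C$ large, $|\hat\theta_{vv}/\theta_{vv}-1|\le3\Delta\varepsilon\le\nu/10$. Every log ratio is then estimated with error below $\nu/2$. ■

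Thus a sample size of order $\kappa^{-1}\log p$ suffices in (i), and this order cannot be improved. To see this, consider the $q(q-1)$ distributions with unit variances whose only edges form one twin-pairing class with $I_e=\kappa$. They satisfy (R1)–(R3), and each is at Kullback–Leibler divergence $\kappa$ from $N(0,I)$. By Fano's inequality, any procedure has average success probability at most $(n\kappa+\log2)/\log\{q(q-1)\}$.

**Example 4 (One group resolves the other)** *Let $\mathcal G^*$ consist of the paths $1-2-3$ and $1'-2'-3'$, with both pairs of edges symmetric. Give $(1,2)$ correlation $\rho\in[1/2,1)$ and the other three edges correlation $1/2$. Let variable $1$ have standard deviation $3\rho/\{2(1-\rho^2)\}$, and let the others have unit variance. All four edge concentrations then equal $-2/3$. The two edges on the right are separated with $\kappa=\log(5/4)$. By Theorem 11, one choice of $n$ and $\lambda$ recovers $\mathcal G^*$ with probability at least $5/6$, for every $\rho$.*

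*The Chow–Liu tree is unaffected by standardization. After standardizing, exchanging variables $1$ and $2$ changes the distribution of an observation by a Kullback–Leibler divergence of $(1-\rho)/3$. A tree cannot contain both $\{(1,2),(2,3)\}$ and $\{(1,2),(1,3)\}$. By Pinsker's inequality, the Chow–Liu tree therefore contains the true forest with probability at most $\frac12+\frac12\sqrt{n(1-\rho)/6}$. For every fixed $n$ this bound tends to $1/2$ as $\rho\to1$, and it applies to any procedure that prunes and colours that tree.*

## 7. Conclusions and future research directions

We have shown that a forest and its edge symmetries can be selected jointly and optimally in polynomial time, also when the two groups are dependent. The feature of paired data that makes this possible is that a colour class has at most two edges, which turns model search into matroid parity. Vertex symmetries, a third group and arbitrary cycles each lead to an NP-hard problem. When the true model is a forest satisfying the conditions of Theorem 11, the vertex symmetries can still be recovered in a second step.

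Our results are theoretical. The bound $O(p^7)$ is a worst case, and we have not implemented the algorithm. It would be useful to measure the effect of the screening rule of Section 4 on brain networks. Two further questions are whether the blocks can be learned efficiently rather than prescribed, and what the best constant in Theorem 7 is.
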